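\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\AL}{\mathbf A_{\mathcal L}}
\newcommand{\AR}{\mathbf A_{\mathcal E}}
\newcommand{\G}{\mathbf G}
\newcommand{\bS}{\mathbb S}
\newcommand{\bA}{\mathbb A}
\newcommand{\bO}{\mathbb O}
\newcommand{\gn}[1]{\Vert #1\Vert_{l_F^\psi}}

\title{Optimal Error Bounds and a Sharp Recovery Threshold for Low-Rank plus Group-Sparse Hyperspectral Super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

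\begin{document}
\maketitle

\begin{abstract}
The NLRGS model of Yang, Bai and Lu fuses a hyperspectral image with a multispectral image by splitting the scene into a low-rank part and a group-sparse residual. Its known error bound leaves two gaps: (a) it is at least twice the size of the residual, so it cannot certify that any of the residual is recovered; (b) it does not involve the blur, the downsampling factor $d$, or noise. We first prove a deterministic bound that contains the earlier one and can vanish for a nonzero residual. We then consider a well-spread low-rank part and a randomly supported residual of density $p$, both above the saturation level of the penalty. Here every optimal solution has the correct rank and support. When the residual has more spectral dimensions than the multispectral image has bands, our bound on its error at each pixel is within a factor of two of what any method can guarantee, and the recovery threshold is $p=1/d^2$. Below this density, almost every blur of radius $w$ leaves an expected fraction $e^{-\Theta(w^2)}$ of the pixels undetermined. A Gaussian blur of any fixed width gives exact recovery, with worst-pixel noise amplification $\exp(\Theta(\log^2 M))$ on an $M\times M$ image. Above this density, exact recovery is impossible for every blur and every method.
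\end{abstract}

\section{Introduction}
A hyperspectral image (HSI) records a finely sampled spectrum at every pixel, which allows materials of similar color to be told apart. The price is a coarse pixel grid. A multispectral image (MSI) of the same scene has small pixels but only a few bands. Hyperspectral super-resolution combines the two into one image with both kinds of detail. The unknowns far outnumber the measurements, so any guarantee must rest on a model of the scene.

Yang, Bai and Lu \cite{YBL} proposed a two-stage method, which first registers the images and then fuses them by a nonconvex low-rank and group-sparse (NLRGS) model. The scene is described by a low-rank tensor $\cL^\star$ in a small spectral subspace and a residual $\cE^\star$ in an orthogonal subspace. Their main recovery result \cite[Theorem 4.4]{YBL} states that, for noise-free data and $\beta>\alpha rv$, an optimal solution satisfies
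\begin{equation}\label{old}
\gn{\hat\cE-\cE^\star}\le\frac{2\beta}{\beta-\alpha rv}\gn{\cE^\star}.
\end{equation}
Here $\alpha,\beta$ are the weights of the two penalties, $r$ is the shorter side of the image, and $v$ is a constant. A larger bound follows for $\hat\cL-\cL^\star$. To our knowledge, this is the only recovery guarantee for the model.

The estimate $\hat\cE=0$ already satisfies (\ref{old}), and the proof never uses the HSI. Yet the HSI is essential: in the experiments of \cite{YBL} the residual has about twenty spectral dimensions, while the MSI has three or four bands. Most of the residual must therefore be read from blurred and downsampled data. We determine when this is possible and how accurately the NLRGS model does it.

Our contributions are the following.
\begin{itemize}
\item We extend (\ref{old}) to a bound in which the residual pixels exposed by the MSI drop out of the right-hand side (Theorem \ref{T1}).
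\item Under explicit assumptions on the scene, we prove an error bound at every pixel, for every blur and with noise. For the residual, no method can improve it by more than a factor of two, even if it is given $\cL^\star$ and the support (Theorem \ref{T2}).
\item We show that the critical density of the residual is $1/d^2$, that is, one residual pixel per HSI pixel. Below it, we find the fraction of undetermined pixels for generic finite blurs (Theorem \ref{T3}) and the noise amplification for Gaussian blurs (Theorem \ref{T4}), up to constants in the exponents.
\end{itemize}

Section \ref{S2} reviews earlier work. Section \ref{S3} fixes the notation, the model and the assumptions. Section \ref{S4} states the results, and Section \ref{S5} concludes. The proofs are in the Appendix.

\section{Related work}\label{S2}
\subsection{Guarantees for HSI-MSI fusion}
Exact recovery has been proved for coupled CP, Tucker and block-term models \cite{KFSM,PUCB,DFH}, and recoverability has recently been studied for unregistered pairs \cite{SSF}. These tensor models impose low spatial rank on all components of the scene, which excludes a scattered residual of positive density. Liu, Wu and Ma \cite{LWM} bound the error of coupled matrix factorization when pure pixels exist and each HSI pixel contains no more materials than the MSI has bands. The analysis in \cite{YBL} uses a restricted eigenvalue condition, and our Theorem \ref{T1} refines its argument.

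\subsection{Low-rank plus sparse decomposition}
Convex programs separate low-rank and sparse matrices or tensors under incoherence conditions \cite{CLMW,Lu}. In fusion, such a separation of the MSI can locate the residual but cannot determine its spectrum. The NLRGS penalty is also nonconvex. To analyze it, we use two known ideas: counting sign patterns of low-rank matrices \cite{SAJ}, and interpolating from a submatrix of maximal volume \cite{GT}.

\subsection{Recovery on a known support}
Recovery on a known random support is an erasure decoding problem. Reed--Muller codes \cite{KKM} and suitable tensor products of codes \cite{PSZ} reach the counting bound for that problem. Such results concern rank and do not measure noise amplification. We borrow from this area the derivative identity behind the area theorem. Our treatment of finite blurs uses a matching identified by its displacements, as in the acyclic matchings of \cite{AFKL}. The matching is a relative of the stable allocations whose tails are studied in \cite{HHP}.

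Conditioning of Fourier matrices is often estimated by constructing interpolants as products, under geometric conditions on the nodes; see \cite{Li}. For shifts of a bivariate Gaussian, Romero, Ulanovskii and Zlotnikov \cite{RUZ} study sampling on lattices and on families of lines. We use their representation of such functions by Laurent series, together with factors that place prescribed zeros. Our supports are random and contain long runs of adjacent pixels. We handle them by a one-sided concentration inequality of the type introduced by Talagrand \cite[Section 2.3]{Tal}.

\section{Problem formulation}\label{S3}
\subsection{Preliminary}
Pixels belong to the periodic grid $\mathbb T=\mathbb Z_M\times\mathbb Z_N$. For a tensor $\mathcal A$, we write $\mathcal A_x$ for its spectral fiber at $x$ and $\mathcal A_{\bS}$ for its restriction to a set of pixels $\bS$. The Euclidean norm is $|\cdot|$, the spectral norm is $\Vert\cdot\Vert$, and $\Vert\mathcal A\Vert_{2,\infty}=\max_x|\mathcal A_x|$. A \emph{line} is a row or a column of $\mathbb T$.

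The \emph{slices} $\bar{\mathbf L}^{(1)},\dots,\bar{\mathbf L}^{(L_1)}$ of an $M\times N\times L_1$ tensor $\cL$ are the frontal slices of its unnormalized Fourier transform along the third mode. Thus
\begin{equation}\label{pars}
|\cL_x|^2=\frac1{L_1}\sum_{l=1}^{L_1}|\bar{\mathbf L}^{(l)}_x|^2 .
\end{equation}

\begin{defn}[Penalties \cite{YBL}]
For $\theta>0$, the minimax concave penalty is $\psi(t)=t-t^2/(2\theta)$ on $[0,\theta]$ and $\psi(t)=\theta/2$ for $t\ge\theta$. Set
\[
\Vert\cL\Vert_\psi=\frac1{L_1}\sum_{l,i}\psi\big(\sigma_i(\bar{\mathbf L}^{(l)})\big),\qquad \gn{\cE}=\sum_x\psi(|\cE_x|).
\]
\end{defn}

\subsection{Problem formulation}
Let $M=dm$ and $N=dn$ with an integer $d\ge2$. The $mn$ pixels whose coordinates are multiples of $d$ are called \emph{sites}. A point spread function (PSF) $b$ defines an operator on scalar images $z$, extended periodically to $\mathbb Z^2$:
\[
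(\G z)(s)=\sum_{t\in\mathbb Z^2}b(t)z(s-t),\qquad s\text{ a site}.
\]
The operator $\mathcal H_{spa}$ applies $\G$ to every band. The operator $\mathcal H_{spec}$ applies $\mathbf R\in\mathbb R^{h\times H}$ to every fiber. We choose units so that $\Vert\mathbf R\Vert\le1$.

Let $[\mathbf D_\cL,\mathbf D_\cE]\in\mathbb R^{H\times(L_1+L_2)}$ have orthonormal columns, and put $\cX(\cL,\cE)=\cL\times_3\mathbf D_\cL+\cE\times_3\mathbf D_\cE$. Given a registered HSI $\mathcal Y$, an MSI $\mathcal Z$ and weights $\alpha,\beta>0$, the NLRGS model with tolerance $\varepsilon\ge0$ is
\begin{equation}\label{model}
\begin{aligned}
\min_{\cL,\cE}\quad&F(\cL,\cE):=\alpha\Vert\cL\Vert_\psi+\beta\gn{\cE},\\
\text{s.t.}\quad&\Vert\mathcal H_{spa}(\cX(\cL,\cE))-\mathcal Y\Vert_{2,\infty}\le\varepsilon,\\
&\Vert\mathcal H_{spec}(\cX(\cL,\cE))-\mathcal Z\Vert_{2,\infty}\le\varepsilon .
\end{aligned}
\end{equation}
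We assume that the true pair $(\cL^\star,\cE^\star)$ is feasible; the noise is otherwise arbitrary. For $\varepsilon=0$ this is the model analyzed in \cite[Theorem 4.4]{YBL}, which also omits patch clustering.

Write $\AL=\mathbf{RD}_\cL$ and $\AR=\mathbf{RD}_\cE$, and let $\mathbf Q$ be the orthogonal projector onto $(\operatorname{range}\AL)^\perp$. For a feasible pair put $\Delta=\cL-\cL^\star$ and $\cW=\cE-\cE^\star$. Subtracting the constraints, and applying $\mathbf D_\cE^\top$ to the HSI constraint, gives
\begin{equation}\label{diff}
|\AL\Delta_x+\AR\cW_x|\le2\varepsilon\quad(x\in\mathbb T),\qquad \Vert\G\cW\Vert_{2,\infty}\le2\varepsilon .
\end{equation}

\subsection{Some fundamental assumptions}
The following condition is in force throughout.
\begin{assumption}\label{A1}
The matrix $\AL$ has full column rank. Its smallest singular value is $\xi\in(0,1]$.
\end{assumption}
In \cite{YBL}, a restricted eigenvalue condition is imposed on $\mathcal H_{spec}$ over a ball $\{\Vert\cX\Vert_\psi\le s\}$. For $s>0$ this ball contains a neighborhood of zero, so the literal condition fails when $h<H$. The proof there applies it only to tensors of the form $\cL\times_3\mathbf D_\cL$, and on these it is Assumption \ref{A1}.

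The remaining assumptions are not needed for Theorem \ref{T1}.
\begin{assumption}[Random support]\label{A2}
The support $\Omega=\{x:\cE^\star_x\ne0\}$ contains each pixel independently with a fixed probability $p\in(0,1)$. Moreover, $M\le N\le M^2$.
\end{assumption}
\begin{assumption}[Spread and amplitude]\label{A3}
There are $\rho\in\mathbb N$, $\mu\ge1$, $\gamma\in(0,1]$ and $s_\star>0$ with the following properties.

(a) Each nonzero slice of $\cL^\star$ has a compact SVD $\mathbf U\Sigma\mathbf V^{\mathsf H}$ of rank $q\le\rho$, with singular values at least $s_\star$. The rows of $\mathbf U$ and $\mathbf V$ have squared norms at most $\mu\rho/M$ and $\mu\rho/N$, respectively. Any submatrix formed by at least one eighth of the rows of $\mathbf U$, or of $\mathbf V$, has $q$th singular value at least $\gamma$.

(b) With $\chi=7\sqrt{L_1}\,\mu\rho^2/\gamma^2$,
\[
2\varepsilon\le\theta\le\frac{\xi}{6\chi}\min\Big\{\frac{s_\star}{\sqrt{MN}},\ \min_{x\in\Omega}|\AR\cE^\star_x|\Big\}.
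\]
\end{assumption}
The submatrix condition in (a) is the erasure robustness of frames \cite{FM}. Part (b) says that the penalty saturates between the noise level and the signal level. Its upper limit need not decrease with the image size. For example, a slice of ones has $q=1$, $s_\star=\sqrt{MN}$, $\mu=1$ and $\gamma=8^{-1/2}$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$, $d$ and, for a Gaussian PSF, its width. In probabilistic statements, $M$ is larger than such a constant.

\section{Error bounds for the NLRGS model}\label{S4}
\subsection{A deterministic error bound}
For $\bO\subset\mathbb T$, let $\Gamma\in[1,\infty]$ be the least constant such that $\Vert z\Vert_2\le\Gamma\Vert z_{\bO^c}\Vert_2$ for all $z\in\ker\G$. It is finite exactly when the columns of $\G$ indexed by $\bO$ are independent.

\begin{theorem}\label{T1}
Let $\varepsilon=0$. Suppose that $|\mathbf Q\AR\cE^\star_x|\ge\theta$ for all $x\in\bO$ and that $\Gamma<\infty$. Put $r=\min\{M,N\}$, $a=\Vert\AR\Vert/\xi$ and $v=\max\{1,a\Gamma/\sqrt r\}$. If $\beta>\alpha rv$, then every feasible pair with $F(\hat\cL,\hat\cE)\le F(\cL^\star,\cE^\star)$ satisfies
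\[
\gn{(\hat\cE-\cE^\star)_{\bO^c}}\le K:=\frac{2\beta\gn{\cE^\star_{\bO^c}}}{\beta-\alpha rv},\qquad
\gn{(\hat\cL-\cL^\star)_{\bO^c}}\le\max\{1,a\}K .
\]
If $K<\theta/2$, then also $\Vert\hat\cE-\cE^\star\Vert_F\le2\Gamma K$ and $\Vert\hat\cL-\cL^\star\Vert_F\le2a\Gamma K$.
\end{theorem}
See Appendix A for the proof.

\begin{remark}
\textbf{a)} Taking $\bO=\emptyset$ gives $\Gamma=1$ and recovers (\ref{old}). In the bound for $\cL$, the prefactor of \cite{YBL}, which contains $MN$, is replaced by $\max\{1,a\}$. \textbf{b)} If the hypotheses hold with $\bO=\Omega$, then $K=0$ and recovery is exact for an arbitrary $\cL^\star$. For a nonzero residual this needs a spare MSI band, $h>L_1$. The next theorem also covers $h=L_1$.
\end{remark}

\subsection{An optimal error bound at every pixel}
\begin{defn}[Amplification]
The amplification at a pixel $x$ is
\[
\Lambda_x=\sup\{|z(x)|:\ \operatorname{supp}z\subset\Omega,\ \Vert\G z\Vert_\infty\le1\}\in[0,\infty].
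\]
We call $x$ \emph{undetermined} if $\Lambda_x=\infty$, and we use the convention $0\cdot\infty=\infty$.
\end{defn}
A pixel of $\Omega$ is undetermined exactly when its column of $\G$ lies in the span of the other columns indexed by $\Omega$. Put
\[
\lambda_-=400L_1^2\rho N\log N,\qquad \lambda_+=\frac{MN}{300\rho^2}.
\]

\begin{theorem}\label{T2}
Let the PSF be arbitrary.

(a) Suppose that Assumption \ref{A2} holds with $p<1/4$ and that $\lambda_-\le\lambda_+$. With probability at least $1-e^{-cM}$, the following holds simultaneously for all scenes with support $\Omega$ that satisfy Assumption \ref{A3}, and for all admissible noise. If $\lambda_-\le\alpha/\beta\le\lambda_+$, then $(\cL^\star,\cE^\star)$ is optimal for (\ref{model}). Every optimal solution has the true slice ranks, has residual support $\Omega$, and satisfies
\begin{equation}\label{main}
|\hat\cL_x-\cL^\star_x|\le\frac{2\chi}{\xi}\,\varepsilon,\qquad|\hat\cE_x-\cE^\star_x|\le2\Lambda_x\varepsilon\qquad(x\in\mathbb T).
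\end{equation}
If also $|\mathbf Q\AR\cE^\star_x|\ge2\theta$ on $\Omega$, the same holds for all $0<\alpha/\beta\le\lambda_+$.

(b) Suppose that $L_2>h$, and fix a scene satisfying Assumption \ref{A3}. For every $x$ and $0<t<\Lambda_x\varepsilon$, there are two scenes satisfying that assumption, with the same $\cL^\star$ and $\Omega$, which are feasible for the same data and whose residuals differ by at least $2t$ at $x$. Hence no method can guarantee an error below $\Lambda_x\varepsilon$ at $x$.
\end{theorem}
See Appendix B for the proof.

\begin{remark}
\textbf{a)} The admissible weights do not depend on the PSF or on the conditioning of $\G$ on $\Omega$. \textbf{b)} The condition $\lambda_-\le\lambda_+$ allows ranks up to order $(M/(L_1^2\log N))^{1/3}$. The numerical constants are not optimized, and the result should be read asymptotically.
\end{remark}

\subsection{The recovery threshold}
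It remains to estimate $\Lambda_x$. For $0<t\le\infty$, define the expected fraction
\[
\pi(t)=\frac{1}{MN}\,\mathbb E\,\#\{x:\Lambda_x\ge t\}.
\]
A PSF has \emph{radius} $w$ if it is supported in $[-w,w]^2$. It is \emph{generic} if its $(2w+1)^2$ values are not a zero of any nonzero homogeneous polynomial with integer coefficients. Almost every PSF of radius $w$ is generic, also among the nonnegative ones that sum to one.

\begin{theorem}\label{T3}
Let Assumption \ref{A2} hold, and let $w$ be an integer with $1\le w\le(M-3)/2$.

(a) For every PSF, at least $|\Omega|-mn$ pixels are undetermined. In particular, $\pi(\infty)\ge p-1/d^2$.

(b) For every PSF of radius $w$, we have $\pi(\infty)\ge e^{-Cw^2}$. If $w\le c\sqrt{\log M}$, some pixel is undetermined with probability at least $1-1/M$.

(c) If $p<1/d^2$, every generic PSF of radius $w$ satisfies $\pi(\infty)\le Ce^{-cw^2}$.
\end{theorem}
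See Appendix C for the proof. The Gaussian PSF, $b(t)\propto e^{-|t|^2/(2\sigma^2)}$ with $\sum_tb(t)=1$, is not covered by (c). For it we can also determine the effect of noise.

\begin{theorem}\label{T4}
Let Assumption \ref{A2} hold with $p<1/d^2$, and let the PSF be Gaussian with any fixed $\sigma>0$. Then
\begin{equation}\label{tail}
e^{-Cu}\le\pi\big(e^{u^2}\big)\le e^{-cu}\qquad(C\le u\le cM).
\end{equation}
With probability at least $1-1/M$,
\begin{equation}\label{max}
\exp(c\log^2M)\le\max_x\Lambda_x\le\exp(C\log^2M).
\end{equation}
The upper bound in (\ref{max}) persists if the Gaussian is truncated to a radius $w\ge C\log M$ and renormalized.
\end{theorem}
See Appendix D for the proof.

\begin{corollary}\label{Cor}
Let $\varepsilon=0$, and let Assumptions \ref{A2} and \ref{A3} hold.

(a) Suppose that $p<1/d^2$ and $\lambda_-\le\alpha/\beta\le\lambda_+$. Let the PSF be Gaussian, or generic of radius $w$ with $C\sqrt{\log M}\le w\le(M-3)/2$. With probability at least $1-2/M$, the true pair is the unique optimal solution of (\ref{model}).

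(b) Suppose that $p>1/d^2$ and $L_2>h$. With probability at least $1-e^{-cMN}$, for every PSF the residual is not determined by $\mathcal Y$, $\mathcal Z$, $\cL^\star$ and $\Omega$.
\end{corollary}
\begin{proof}
In (a), all $\Lambda_x$ are finite with probability at least $1-1/M$. This follows from (\ref{max}) in the Gaussian case and from $MN\pi(\infty)\le CM^3e^{-cw^2}$ in the generic case. Since $p<1/4$, Theorem \ref{T2}(a) applies. In (b), Hoeffding's inequality gives $|\Omega|>mn$, and we apply Theorems \ref{T3}(a) and \ref{T2}(b).
\end{proof}

\begin{remark}
\textbf{a)} The gain over (\ref{old}) can be stated in its own metric. In Theorem \ref{T2}(a) with $\varepsilon=0$, we have $\gn{\cE^\star}=\theta|\Omega|/2$, and only undetermined pixels contribute to the error. For $p<1/d^2$ and a generic PSF, Markov's and Hoeffding's inequalities therefore give
\[
\gn{\hat\cE-\cE^\star}\le Ce^{-cw^2}\gn{\cE^\star}
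\]
with probability at least $1-Ce^{-cw^2}-e^{-cM}$. The corresponding factor in (\ref{old}) exceeds $2$.
\textbf{b)} By (\ref{tail}), the growth in (\ref{max}) is due to rare pixels. For a fixed small $\eta$, all but an expected fraction $\eta$ of the pixels have amplification at most $\exp(C\log^2(1/\eta))$, however large the image is.
\end{remark}

\section{Conclusion}\label{S5}
Under Assumptions \ref{A1}--\ref{A3} and with suitable weights, the NLRGS model recovers each residual pixel as accurately as the data allow, up to a factor of two. For Gaussian and generic blurs, its recovery threshold is the counting bound $1/d^2$.

Like the bound of \cite{YBL}, our main results concern global minimizers after registration. They do not show that an alternating algorithm finds such a minimizer. The critical case $p=1/d^2$, correlated supports, and the size of the finite amplifications for generic PSFs are left open.

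\appendix
\section*{Appendix}

\section{The Proof of Theorem \ref{T1}}
\begin{lemma}[Rotfel'd's inequality, see \cite{Tho}]\label{rot}
If $\psi$ is concave and nondecreasing on $[0,\infty)$ with $\psi(0)=0$, then $\mathbf X\mapsto\sum_i\psi(\sigma_i(\mathbf X))$ is subadditive.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
By (\ref{diff}), we have $|\Delta_x|\le a|\cW_x|$ and $\mathbf Q\AR\cW_x=0$, and every band of $\cW$ lies in $\ker\G$. Hence
\begin{equation}\label{a1}
\Vert\cW\Vert_F\le\Gamma\Vert\cW_{\bO^c}\Vert_F,\qquad\Vert\Delta\Vert_F\le a\Gamma\Vert\cW_{\bO^c}\Vert_F .
\end{equation}
For $x\in\bO$, both $|\hat\cE_x|$ and $|\cE^\star_x|$ are at least $|\mathbf Q\AR\cE_x^\star|\ge\theta$. These pixels therefore contribute equally to the two objective values. The comparison of the objectives, the subadditivity of $\psi$ and Lemma \ref{rot} give
\[
\beta\gn{\cW_{\bO^c}}\le2\beta\gn{\cE^\star_{\bO^c}}+\alpha\Vert\Delta\Vert_\psi .
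\]
Jensen's inequality, (\ref{a1}), and the bound $\psi(vt)\le v\psi(t)$ for $v\ge1$ yield
\[
\Vert\Delta\Vert_\psi\le r\psi(\Vert\Delta\Vert_F/\sqrt r)\le rv\,\psi(\Vert\cW_{\bO^c}\Vert_F)\le rv\gn{\cW_{\bO^c}} .
\]
This proves $\gn{\cW_{\bO^c}}\le K$. The bound for $\Delta$ follows from $\psi(|\Delta_x|)\le\max\{1,a\}\psi(|\cW_x|)$. Finally, $\psi(t)\le K<\theta/2$ implies $t\le2K$. Apply this to $t=\Vert\cW_{\bO^c}\Vert_F$ and use (\ref{a1}).
\end{proof}

\section{The Proof of Theorem \ref{T2}}
We need two lemmas. The first says that the large fibers of a low-rank tensor cannot concentrate on $\Omega$. Put $B=50L_1N\log N$, so that $\lambda_-=8L_1\rho B$.

\begin{lemma}\label{count}
Let $p<1/4$. With probability at least $1-e^{-cM}$, at most a quarter of every line lies in $\Omega$, and
\begin{equation}\label{vc}
|\bS\cap\Omega|\le\tfrac12|\bS\setminus\Omega|+Bk
\end{equation}
for every $k\ge1$ and every set $\bS=\{x:|\cD_x|>\tau\}$, where $\tau\ge0$ and all $L_1$ slices of $\cD$ have rank at most $k$.
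\end{lemma}
\begin{proof}
The first claim follows from Hoeffding's inequality and $N\le M^2$. For the second we use Warren's bound \cite{War,PR}: $P$ real polynomials of degree at most $4$ in $q\le P$ variables have at most $(32eP/q)^q$ sign patterns in $\{-,0,+\}^P$.

Factor each slice into complex matrices of sizes $M\times k$ and $k\times N$. By (\ref{pars}), the $MN$ quantities $|\cD_x|^2-\tau^2$ are polynomials of degree $4$ in $q=2L_1k(M+N)+1\le5L_1kN$ real variables. For $N\ge10$ there are thus at most $N^{4q}\le\exp(20L_1kN\log N)$ sets $\bS$. If $q>MN$, this count is trivial.

Since $pe^{1/2}+(1-p)e^{-1/4}\le1$, the exponential Markov inequality shows that a fixed set violates (\ref{vc}) with probability at most $e^{-Bk/2}$. The total failure probability is at most $\sum_{k\ge1}\exp(-5L_1kN\log N)\le e^{-N}$.
\end{proof}

Call a line \emph{heavy} for $\bS$ if more than three quarters of it lies in $\bS$. The second lemma confines large errors to heavy lines.

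\begin{lemma}\label{rigid}
Let $\mathbf X^\star$ be a slice of rank $q$ as in Assumption \ref{A3}(a), and let $\mathbf X=\mathbf X^\star+\mathbf P$. Suppose that $|\mathbf P_x|\le\tau$ outside a set $\bS$, where
\[
|\bS|\le\frac{MN}{64\rho},\qquad0\le\tau\le\frac{\gamma^2s_\star}{2\rho\sqrt{MN}} .
\]
Then $\operatorname{rank}\mathbf X\ge q$. If equality holds, then $|\mathbf P_x|\le7\mu\rho^2\tau/\gamma^2$ at every pixel on no heavy line.
\end{lemma}
\begin{proof}
The case $q=0$ is trivial. Otherwise fix a pixel $(i,j)$ on no heavy line; one exists by the bound on $|\bS|$.

At most $M/8$ rows contain more than $N/(8\rho)$ points of $\bS$. Hence there is a set $I_0$ of at least $M/8$ rows, each containing at most $N/(8\rho)$ points of $\bS$ and none in column $j$. Choose $I\subset I_0$ of size $q$ maximizing $|\det\mathbf U_I|$. By Cramer's rule, the entries of $\mathbf U_{I_0}\mathbf U_I^{-1}$ have modulus at most one. Thus $\Vert\mathbf U_I^{-1}\Vert\le\sqrt{M\rho}/\gamma$.

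Let $J$ be the set of columns that avoid $\bS$ in the rows $I$. It contains $j$ and omits at most $N/8$ columns. Therefore $J_0=\{l\in J:(i,l)\notin\bS\}$ has at least $N/8$ elements. With $\mathbf v_l$ the $l$th column of $\mathbf V^{\mathsf H}$, put
\[
\mathbf e_l=\mathbf U_I^{-1}\mathbf P(I,l),\qquad\mathbf y_l=\mathbf v_l+\Sigma^{-1}\mathbf e_l ,
\]
so that $\mathbf X(I,l)=\mathbf U_I\Sigma\mathbf y_l$. For $l\in J$ we have $|\mathbf e_l|\le\rho\sqrt M\tau/\gamma$, and hence $|\mathbf y_l-\mathbf v_l|\le\gamma/(2\sqrt N)$. The matrix $(\mathbf y_l)_{l\in J_0}$ then has $q$th singular value at least $\gamma/2$. So the rows $I$ of $\mathbf X$ are independent, which proves the first claim.

If $\operatorname{rank}\mathbf X=q$, these rows span row $i$. Writing $\mathbf u_i$ for row $i$ of $\mathbf U$, we obtain a row vector $\mathbf a$ with $\mathbf X(i,l)=(\mathbf u_i\Sigma+\mathbf a)\mathbf y_l$ for all $l$. Equivalently,
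\[
\mathbf P(i,l)=\mathbf a\mathbf y_l+\mathbf u_i\mathbf e_l .
\]
On $J$ we have $|\mathbf u_i\mathbf e_l|\le\tau':=\sqrt\mu\,\rho^{3/2}\tau/\gamma$, and $\tau'\ge\tau$. On $J_0$ it follows that $|\mathbf a\mathbf y_l|\le2\tau'$, so $|\mathbf a|\le4\sqrt N\tau'/\gamma$. Since $|\mathbf y_j|\le\frac32\sqrt{\mu\rho/N}$, we conclude that
\[
|\mathbf P(i,j)|\le6\sqrt{\mu\rho}\,\tau'/\gamma+\tau'\le7\mu\rho^2\tau/\gamma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(a) Work on the event of Lemma \ref{count}. Put $\lambda=\alpha/\beta$ and $\tau=3\theta/\xi$, and let $\rho_l$ be the slice ranks of $\cL^\star$. By Assumption \ref{A3}(b), every nonzero term of $F^\star=F(\cL^\star,\cE^\star)$ is saturated:
\[
F^\star=\frac\theta2\Big(\frac\alpha{L_1}\sum_l\rho_l+\beta|\Omega|\Big).
\]
The same assumption allows Lemma \ref{rigid} to be used with any threshold up to $\sqrt{L_1}\tau$. Let $(\cL,\cE)$ be feasible with $F(\cL,\cE)\le F^\star$.

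\emph{Step 1: a counting inequality.} Obtain $\cL'$ from $\cL$ by deleting all singular values below $\theta$ in each slice, and let $\rho'_l$ be its slice ranks. Put
\[
\cD=\cL'-\cL^\star,\qquad\bS=\{x:|\cD_x|>\tau\},\qquad\bS'=\{x\in\Omega:|\cE_x|<\theta\}.
\]
Entries of a matrix are bounded by its spectral norm, so (\ref{pars}) gives $|\Delta_x-\cD_x|\le\theta$. Using (\ref{diff}) and $2\varepsilon\le\theta$, we find
\begin{align*}
|\cE_x|&\ge\xi|\Delta_x|-\theta\ge\theta&&(x\in\bS\setminus\Omega),\\
|\cE_x|&\ge|\AR\cE^\star_x|-|\Delta_x|-\theta\ge2\chi\tau-|\cD_x|-2\theta&&(x\in\Omega).
\end{align*}
Since $\chi\tau\ge3\theta$, the second line gives
\begin{equation}\label{large}
|\cD_x|>\chi\tau\quad\text{for }x\in\bS'.
\end{equation}
In particular, $\bS'\subset\bS\cap\Omega$. Keeping only the saturated terms of $F(\cL,\cE)$, we obtain
\begin{equation}\label{basic}
0\ge\frac\lambda{L_1}\sum_l(\rho'_l-\rho_l)+|\bS\setminus\Omega|-|\bS'| .
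\end{equation}

\emph{Step 2: the ranks are correct.} Let $k=\max_l(\rho'_l-\rho_l)_+$ and $k'=\max\{k,1\}$. The slices of $\cD$ have rank at most $2\rho+k\le3\rho k'$. By (\ref{vc}) and $\lambda\ge\lambda_-$,
\begin{equation}\label{gap}
|\bS\setminus\Omega|-|\bS'|\ge\frac{|\bS|}3-\frac43\Big(|\bS\cap\Omega|-\frac12|\bS\setminus\Omega|\Big)\ge\frac{|\bS|}3-\frac{\lambda k'}{2L_1}.
\end{equation}
The sum in (\ref{basic}) is at least $k-L_1\rho$. Hence $|\bS|\le\frac92\lambda\rho\le MN/(64\rho)$. Outside $\bS$, the entries of every slice of $\cD$ are at most $\sqrt{L_1}\tau$ in modulus. Lemma \ref{rigid} therefore gives $\rho'_l\ge\rho_l$ for all $l$. The sum in (\ref{basic}) is now at least $k$, so (\ref{gap}) forces $k\le k'/2$. Thus $k=0$ and $\rho'_l=\rho_l$ for all $l$.

\emph{Step 3: $\bS'$ is empty.} By Lemma \ref{rigid} and (\ref{pars}), we have $|\cD_x|\le\chi\tau$ off the heavy lines of $\bS$. By (\ref{large}), these lines cover $\bS'$. Suppose there are $n_1$ heavy rows and $n_2$ heavy columns, with $n_1+n_2>0$. At most a quarter of each lies in $\Omega$, and more than half lies in $\bS\setminus\Omega$. Then
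\[
|\bS'|\le\frac{n_1N+n_2M}4\le\frac{\max\{n_1N,n_2M\}}2<|\bS\setminus\Omega| ,
\]
contradicting (\ref{basic}). So $\bS'=\emptyset$.

\emph{The case of a spare band.} Suppose instead that $|\mathbf Q\AR\cE^\star_x|\ge2\theta$ on $\Omega$ and $0<\lambda\le\lambda_+$. Applying $\mathbf Q$ in (\ref{diff}) gives $\bS'=\emptyset$ directly. Then (\ref{basic}) yields $\sum_l\rho'_l\le\sum_l\rho_l$ and $|\bS\setminus\Omega|\le\lambda\rho$. The slices of $\cD$ have rank at most $2L_1\rho$, so (\ref{vc}) gives
\[
|\bS|\le\tfrac32\lambda\rho+\tfrac14\lambda_-\le MN/(64\rho).
\]
Lemma \ref{rigid} gives $\rho'_l\ge\rho_l$, and equality follows. Thus the conclusions of Steps 2 and 3 hold in this case too.

\emph{Step 4: the error bounds.} The singular values of $\cL'$ and the fibers on $\Omega$ already contribute $F^\star$ to $F(\cL,\cE)$. All other terms must vanish. Therefore $\cL=\cL'$, the support of $\cE$ is $\Omega$, and $F(\cL,\cE)=F^\star$. In particular, the true pair is optimal.

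Outside $\Omega$, (\ref{diff}) gives $|\Delta_x|\le\tau_0:=2\varepsilon/\xi\le\tau$. Hence $\bS_0=\{x:|\Delta_x|>\tau_0\}$ lies in $\Omega$ and has no heavy line. By (\ref{vc}), $|\bS_0|\le2\rho B\le MN/(64\rho)$. Lemma \ref{rigid} now gives $|\Delta_x|\le\chi\tau_0$ everywhere.

For any unit vector $\mathbf a$, the image $z(x)=\langle\mathbf a,\cW_x\rangle$ is supported in $\Omega$ and satisfies $\Vert\G z\Vert_\infty\le2\varepsilon$. Thus $|\cW_x|\le2\Lambda_x\varepsilon$, which proves (\ref{main}).

(b) Since $L_2>h$, there is a unit vector $\mathbf a\in\ker\AR$. Choose $z$ supported in $\Omega$ with $\Vert\G z\Vert_\infty\le\varepsilon$ and $z(x)\ge t$. Put $\cE^\pm_y=\cE^\star_y\pm z(y)\mathbf a$. Then $\AR\cE_y^\pm=\AR\cE^\star_y$, so the support and Assumption \ref{A3} are preserved. Both pairs $(\cL^\star,\cE^\pm)$ are feasible for the noise-free data of $(\cL^\star,\cE^\star)$, and their residuals differ by at least $2t$ at $x$.
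\end{proof}

\section{The Proof of Theorem \ref{T3}}
Write $\mathbb P_p$ for the law of a random subset of density $p$. A family $\bA$ of sets is \emph{hereditary} if it is closed under taking subsets. Put $k_\bA(\Omega)=\min_{\Omega'\in\bA}|\Omega\setminus\Omega'|$. The next lemma is a form of Talagrand's one-sided inequality \cite[Section 2.3]{Tal}; we include a proof.

\begin{lemma}\label{bias}
Let $\bA$ be a nonempty hereditary family on a finite set, and let $0<p<p'<1$. Then
\[
\mathbb P_p(k_\bA\ge k)\le\frac{(p/p')^k}{\mathbb P_{p'}(\bA)}\qquad(k\ge0).
\]
\end{lemma}
\begin{proof}
It suffices to show that $\mathbb E_p(p'/p)^{k_\bA}\le1/\mathbb P_{p'}(\bA)$. We use induction on the size of the ground set, the empty case being trivial. Fix an element $y$. On the remaining elements, let $\bA_0=\{S:S\in\bA\}$ and $\bA_1=\{S:S\cup\{y\}\in\bA\}\subset\bA_0$. Denote their $p'$-measures by $a_0$ and $ua_0$, where $0\le u\le1$. With $\zeta=p'(1-u)$, we have $\mathbb P_{p'}(\bA)=a_0(1-\zeta)$.

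If $y\notin\Omega$, then $k_\bA\le k_{\bA_0}$. If $y\in\Omega$, then $k_\bA\le\min\{1+k_{\bA_0},k_{\bA_1}\}$. The induction hypothesis gives
\[
\mathbb E_p(p'/p)^{k_\bA}\le\frac{1-p+\min\{p',p/u\}}{a_0}\le\frac{1+\zeta}{a_0}\le\frac1{a_0(1-\zeta)} .
\]
For the middle inequality, use $p(1-u)/u\le\zeta$ if $u\ge p/p'$, and $p'-p\le\zeta$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) The pixels of $\Omega$ with finite amplification have independent columns in $\G$. There are at most $mn$ of them.

(b) Let $\ell=2w+3$. An $\ell\times\ell$ square of pixels influences at most $\lceil(\ell+2w)/d\rceil^2\le(2w+2)^2<\ell^2$ sites. Its columns are therefore dependent, and if it lies in $\Omega$, it contains an undetermined pixel. There are at least $MN/(4\ell^2)$ disjoint such squares, so $\pi(\infty)\ge p^{\ell^2}/(4\ell^2)\ge e^{-Cw^2}$. If $w\le c\sqrt{\log M}$, there are at least $M$ squares and $p^{\ell^2}\ge M^{-1/2}$. The probability that none lies in $\Omega$ is then at most $e^{-\sqrt M}$.

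(c) \emph{Step 1: a matching that certifies independence.} Form a bipartite graph between $\Omega$ and the sites. Join $x$ to $s$ by an edge of \emph{type} $t$ if $s=x+t$ with $t\in[-w,w]^2$. The corresponding entry of $\G$ is $b(t)$, and edges of one type are disjoint. Go through the types in a fixed order. At each type, add to the matching all edges whose two ends are still unmatched.

Consider the minor of $\G$ on the matched pixels and sites, as a polynomial in the values $b(t)$. Suppose that a perfect matching of these vertices has the same number of edges of each type as ours. If the two agree on all types before $t$, then its edges of type $t$ join vertices that were unmatched at that stage. We took all such edges, so the two also agree on type $t$. By induction they coincide.

The monomial of our matching thus has coefficient $\pm1$. The minor is a nonzero homogeneous integer polynomial, so it does not vanish at a generic PSF. Hence $D(\Omega):=|\Omega|-\operatorname{rank}\G_\Omega$ is at most the number of unmatched pixels.

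\emph{Step 2: the effect of one pixel.} Call a site \emph{free} if it ends unmatched. We claim that adding a pixel to $\Omega$ creates no free site and removes at most one. Run both procedures one edge at a time. Their sets of unmatched vertices always differ in exactly one vertex. It is either a pixel unmatched only in the larger run, or a site unmatched only in the smaller run. Indeed, the runs treat an edge differently only if it joins this vertex to a vertex unmatched in both. In that case the discrepancy moves to the other end of the edge and to the other run. The claim follows.

\emph{Step 3: unmatched pixels are rare.} Fix $p<p_1<p'<1/d^2$ and put $2\delta=1-p'd^2$. The procedure commutes with translations by $d\mathbb Z^2$, and at least $mn-|\Omega|$ sites are free. So under $\mathbb P_{p'}$ each site is free with probability at least $2\delta$.

Fix a pixel $x$. The number $n_x$ of sites in $x+[-w,w]^2$ is at least $\lfloor(2w+1)/d\rfloor^2$. Let $\bA$ be the family of supports for which at least $\delta n_x$ of these sites are free. It is hereditary by Step 2, and the bound on the mean gives $\mathbb P_{p'}(\bA)\ge\delta$. If $x\in\Omega$ ends unmatched, none of these sites is free. Step 2 then gives $k_\bA(\Omega)\ge\delta n_x$. By Lemma \ref{bias},
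\[
\mathbb E_{p_1}D\le\sum_x\delta^{-1}(p_1/p')^{\delta n_x}\le CMNe^{-cw^2}.
\]

\emph{Step 4: undetermined pixels are rare.} Let $\Phi(q)$ be the sum over $x$ of the $\mathbb P_q$-probability that column $x$ lies in the span of the columns indexed by $\Omega\setminus\{x\}$. Adding $x$ increases $D$ by one on this event and leaves it unchanged otherwise. Thus $\frac{\mathrm d}{\mathrm dq}\mathbb E_qD=\Phi(q)$. The events are increasing, so $\Phi$ is nondecreasing. Therefore
\[
MN\pi(\infty)=p\,\Phi(p)\le\frac{p}{p_1-p}\,\mathbb E_{p_1}D\le CMNe^{-cw^2}.\qedhere
\]
\end{proof}

\section{The Proof of Theorem \ref{T4}}
Put $\phi(t)=e^{-|t|^2/(2\sigma^2)}$ and $\kappa=d/\sigma^2$. Let $\mathbb V$ be the space of functions $g=\sum_{\nu\in\mathbb Z^2}a_\nu\phi(\cdot-d\nu)$ with $a\in\ell^1$. We bound $\Lambda_x$ by testing against a function in $\mathbb V$ that isolates $x$ from the rest of $\Omega$.

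\begin{lemma}\label{test}
For $g\in\mathbb V$ and every periodic image $z$,
\[
\Big|\sum_{t\in\mathbb Z^2}g(t)z(t)\Big|\le C\Vert g\Vert_{\ell^1(\mathbb Z^2)}\Vert\G z\Vert_\infty .
\]
\end{lemma}
\begin{proof}
The sum is a constant multiple of $\sum_\nu a_\nu(\G z)(d\nu)$. By Poisson summation, the Fourier series of $\phi|_{\mathbb Z^2}$ is strictly positive. Wiener's lemma gives a convolution inverse in $\ell^1(\mathbb Z^2)$. Hence $\Vert a\Vert_1\le C\Vert g\Vert_{\ell^1(\mathbb Z^2)}$.
\end{proof}

Fix $\eta\in(0,1)$, $p'>p$ and $\delta>0$ with $(1-\eta)^2/d^2=p'+2\delta$. Put
\[
m'=\lceil(1-\eta)m\rceil,\qquad n'=\lceil(1-\eta)n\rceil,\qquad r_1=m'/m,\qquad r_2=n'/n .
\]
For large $M$ we have $1-r_i\ge\eta/2$. Let $\mathbb V'$ consist of the functions
\begin{equation}\label{wide}
\sum_{\nu\in\mathbb Z^2}a_\nu\prod_{i=1}^2\exp\Big(-\frac{r_i(t_i-d\nu_i/r_i)^2}{2\sigma^2}\Big),
\end{equation}
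where $a$ is real and has periods $m'$ and $n'$. These functions have periods $M$ and $N$.

For $x\in\mathbb T$, let $\bA_x$ be the family of sets $\Omega'\subset\mathbb T$ for which some integer translate $f$ of a member of $\mathbb V'$ satisfies
\begin{equation}\label{f}
f(x)=1,\qquad f|_{\Omega'}=0,\qquad\max_{\mathbb T}|f|\le\delta^{-1/2}.
\end{equation}
This family is hereditary.

\begin{lemma}\label{trace}
For every $x$, we have $\mathbb P_{p'}(\bA_x)\ge\delta$.
\end{lemma}
\begin{proof}
We first show that $\mathbb V'|_{\mathbb T}$ has dimension $m'n'$. It is a tensor product, so it suffices to treat one coordinate. A nonzero $m'$-periodic sequence $a$ gives the function $e^{-r_1t^2/(2\sigma^2)}\Theta(e^{\kappa t})$, where
\[
\Theta(\omega)=\sum_{\nu\in\mathbb Z}a_\nu e^{-d^2\nu^2/(2r_1\sigma^2)}\omega^\nu
\]
is analytic on $\mathbb C\setminus\{0\}$ and not identically zero. Periodicity gives $\Theta(e^{\kappa M}\omega)=e^{r_1M^2/(2\sigma^2)}\omega^{m'}\Theta(\omega)$. By the argument principle, $\Theta$ has exactly $m'$ zeros in any annulus $R<|\omega|<e^{\kappa M}R$ whose boundary is free of zeros. Vanishing at all integers $t$ would produce $M>m'$ such zeros. So restriction to the grid is injective, as required.

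Let $\Omega'$ have law $\mathbb P_{p'}$, and let $\mathbf P$ be the orthogonal projector in $\mathbb R^{\mathbb T}$ onto the members of $\mathbb V'|_{\mathbb T}$ that vanish on $\Omega'$. Then
\[
\mathbb E\operatorname{tr}\mathbf P\ge m'n'-p'MN\ge2\delta MN .
\]
So some fixed pixel $y$ has $\mathbb E\,\mathbf P(y,y)\ge2\delta$. Since $\mathbf P(y,y)\le1$, we have $\mathbf P(y,y)\ge\delta$ with probability at least $\delta$. On this event, $f=\mathbf P(\cdot,y)/\mathbf P(y,y)$ satisfies (\ref{f}) at $y$, because $\Vert f\Vert_2^2=1/\mathbf P(y,y)$. Translation by $x-y$ preserves $\mathbb P_{p'}$ and maps $\bA_y$ onto $\bA_x$.
\end{proof}

\begin{lemma}\label{local}
Let $k_x=k_{\bA_x}(\Omega)$. There are constants $C_1,c_1>0$ such that every $z$ supported in $\Omega$ satisfies
\[
|z(x)|\le e^{C_1(k_x+1)^2}\big(\Vert\G z\Vert_\infty+e^{-c_1M^2}\Vert z\Vert_\infty\big).
\]
\end{lemma}
\begin{proof}
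Choose $\Omega'\in\bA_x$ with $|\Omega\setminus\Omega'|=k_x$. Let $f=f_0(\cdot-s)$ satisfy (\ref{f}), where $f_0\in\mathbb V'$ and $s\in\mathbb Z^2$. Represent $\mathbb T$ by the rectangle $\mathbb B=x+(-M/2,M/2]\times(-N/2,N/2]$.

For each $y\in\Omega\setminus(\Omega'\cup\{x\})$, choose a coordinate $i$ with $y_i\ne x_i$ and put
\[
P_y(t)=\frac{e^{\kappa(t_i-x_i)}-e^{\kappa(y_i-x_i)}}{1-e^{\kappa(y_i-x_i)}}
=1+\frac{e^{\kappa(t_i-x_i)}-1}{1-e^{\kappa(y_i-x_i)}} .
\]
Then $P_y(x)=1$ and $P_y(y)=0$. The denominator has modulus at least $1-e^{-\kappa}$, so $|P_y(t)|\le Ce^{\kappa|t-x|}$. Choose $\zeta_i\in[0,\kappa)$ with $\zeta_i+(r_is_i+(1-r_i)x_i)/\sigma^2\in\kappa\mathbb Z$, and define
\[
g(t)=f(t)\prod_yP_y(t)\prod_{i=1}^2\exp\Big(-\frac{(1-r_i)(t_i-x_i)^2}{2\sigma^2}+\zeta_i(t_i-x_i)\Big).
\]

We check that $g\in\mathbb V$. On expanding the squares here and in (\ref{wide}), the quadratic terms in $t$ combine to $-|t|^2/(2\sigma^2)$. By the choice of $\zeta_i$, all linear terms have coefficients in $\kappa\mathbb Z$. The factors $P_y$ are polynomials in $e^{\kappa t_1}$ and $e^{\kappa t_2}$. Hence
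\[
g(t)=\phi(t)\sum_\nu a'_\nu e^{\kappa\nu\cdot t},\qquad|a'_\nu|\le\exp\Big(-\sum_i\frac{d^2\nu_i^2}{2r_i\sigma^2}+O(1+|\nu|)\Big),
\]
where the implied constant may depend on $g$. Now $\phi(t)e^{\kappa\nu\cdot t}=e^{d^2|\nu|^2/(2\sigma^2)}\phi(t-d\nu)$. Since $r_i<1$, the resulting coefficients are summable, and $g\in\mathbb V$.

For $t\in\mathbb Z^2$, the bounds on the factors give
\[
|g(t)|\le\exp\Big(C(k_x+1)(1+|t-x|)-\frac{\eta|t-x|^2}{4\sigma^2}\Big)\le\exp\Big(C(k_x+1)^2-\frac{\eta|t-x|^2}{8\sigma^2}\Big).
\]
Thus $\Vert g\Vert_{\ell^1(\mathbb Z^2)}\le e^{C(k_x+1)^2}$. Outside $\mathbb B$ we have $|t-x|\ge M/2$, so the sum of $|g|$ there is at most $e^{C(k_x+1)^2-c_1M^2}$. Inside $\mathbb B$, the function $g$ equals $1$ at $x$ and vanishes on $\Omega\setminus\{x\}$, so $\sum_{t\in\mathbb B}g(t)z(t)=z(x)$. Lemma \ref{test} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
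\emph{Upper bounds.} Lemmas \ref{bias} and \ref{trace} give
\begin{equation}\label{kx}
\mathbb P_p(k_x\ge k)\le\delta^{-1}(p/p')^k .
\end{equation}
Since $MN\le M^3$, with probability at least $1-e^{-cM}$ we have $C_1(k_x+1)^2\le c_1M^2/4$ for every $x$. On this event, apply Lemma \ref{local} at a pixel where $|z|$ is largest. This gives $\Vert z\Vert_\infty\le2e^{c_1M^2/4}\Vert\G z\Vert_\infty$. Substituting back into the lemma, we obtain
\[
\Lambda_x\le2e^{C_1(k_x+1)^2}\qquad\text{for all }x .
\]
Together with (\ref{kx}), this proves the upper bound in (\ref{tail}). Taking $u=C\log M$ with $C$ large makes $MN\pi(e^{u^2})\le1/(2M)$, which proves the upper bound in (\ref{max}).

If $\G_w$ comes from the truncated Gaussian, then $\Vert(\G-\G_w)z\Vert_\infty\le Ce^{-cw^2}\Vert z\Vert_\infty$. For $w\ge C\log M$, this factor is at most $1/(2\max_x\Lambda_x)$. Truncation therefore at most doubles the maximal amplification.

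\emph{Lower bounds.} Suppose that $\Omega$ contains a run of $k$ consecutive pixels in one row, with $3\le k\le M/2$. At most $5k/8+1<k$ columns of sites lie within horizontal distance $k/8$ of the run. The Gaussian is separable. So for $z$ supported on the run, one linear equation makes $\G z$ vanish on a whole column of sites. Some $z\ne0$ therefore has $\G z=0$ on all these columns. At every other site,
\[
|(\G z)(s)|\le\Vert z\Vert_\infty\sum_{|t|>k/8}b(t)\le Ce^{-ck^2}\Vert z\Vert_\infty .
\]
Hence some pixel of the run has $\Lambda_x\ge e^{ck^2}/C$.

There are at least $MN/(2k)$ disjoint runs, and each lies in $\Omega$ independently with probability $p^k$. Taking $k=\lceil Cu\rceil$ gives $\pi(e^{u^2})\ge p^k/(2k)$, which proves the lower bound in (\ref{tail}). For $k=\lfloor\log M/(2\log(1/p))\rfloor$, some run lies in $\Omega$ with probability at least $1-e^{-\sqrt M}$. This proves the lower bound in (\ref{max}).
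\end{proof}

\end{document}
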